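# An Algorithm for Partitioning Graphs with One Shuffled Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any edge-weighted graph on $n$ vertices and any set $L$ of vertices. Relabel the subgraph inside $L$ by a uniformly random permutation, and leave every other edge in place. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that takes the resulting graph and the number $|L|$, and finds a set of size $|L|\pm\epsilon n$. The expected border of this set is at most a constant times the border of $L$, where the constant depends only on $\epsilon$. Nothing is assumed about the number, weights or arrangement of the edges that cross the cut.

The best previous guarantee of this kind, due to Makarychev, Makarychev and Vijayaraghavan, randomizes both sides and has an additive error of $O(n\log^3 n)$. Our theorem removes the additive error for every noise distribution in their model, and gives a nearly exact bisection. The algorithm alternates semidefinite programming with flow-based cut improvement.

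## 1 Introduction

Dividing a graph into two large pieces while cutting few edges is a basic step in clustering, circuit layout and divide-and-conquer algorithms. The best worst-case ratio known for balanced cuts and quotient cuts is $O(\sqrt{\log n})$ [3]. The Small-Set Expansion Hypothesis rules out a constant ratio for balanced cuts [19], and a recent preprint gives NP-hardness of every constant ratio for uniform sparsest cut [18].

Experience is more encouraging. Andersen and Lang [2] obtained very good partitions by computing an embedding and then improving a cut with network flow. One of their test families consists of two random regular graphs joined by $c$ random edges. We ask how little of this randomness is needed for embeddings and flows to find a balanced cut with $O(c)$ edges.

The strongest previous answer is for the model with *permutation-invariant edges* (PIE) of Makarychev, Makarychev and Vijayaraghavan [15]. The two halves are arbitrary graphs. The noise edges $E_R$ come from any distribution that is invariant under permuting each half. Their algorithm finds an $\Omega(1)$-balanced cut with $O(|E_R|+n\log^3n)$ edges. The additive term makes this bound vacuous on graphs of bounded degree, including the test family above.

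In this paper we remove the additive term, and we use less randomness. An adversary chooses the whole weighted graph and a set $L$, and only the subgraph inside $L$ is relabeled at random. The crossing edges may be correlated in any way with the other side, and their degrees may range over arbitrarily many scales. We find a set of size $|L|\pm\epsilon n$ whose expected border is $O_\epsilon(\partial(L))$. As in [14, 15], the comparison is with the planted cut, which need not be optimal.

The algorithm repeatedly solves a semidefinite relaxation and applies flow-based improvement to every small ball of the solution. We show that the graph that remains has a much cheaper balanced cut than before, so the costs of the rounds form a geometric series. The difficulty is that earlier deletions depend on the permutation, and they can carry enough information to describe it completely.

Three steps overcome this. The first is a prediction lemma for random metrics on a weighted graph: a vertex is either close to a member of a short fixed list, or can be separated from its surroundings at small cost. The second uses this lemma to show that the two sides are rarely both well connected at a vertex where they meet. The third takes the graph apart in random order and assembles these local separations into one cut.

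### 1.1 Related Work

Planted bisections with random halves were studied by Bui et al. [5] and Boppana [4]. Feige and Kilian [8] allowed monotone changes by an adversary.

Makarychev, Makarychev and Vijayaraghavan [14] allowed arbitrary halves joined by independent random edges. They obtained a constant factor when there are at least about $n\sqrt{\log n}(\log\log n)^2$ such edges. Cohen-Addad, d'Orsi and Mousavifar [7] gave an almost linear time algorithm at a somewhat higher density. The adversary in [7, 14] may choose the halves after seeing the random edges, so that model is incomparable with ours.

For unweighted worst-case graphs, Feige and Mahdian [9] find nearly balanced cuts when $c=O(\log n)$. Anand et al. [1] approximate sparse cuts with $c$ edges within $O(\log c)$.

Our outer loop follows [14, 15], where the relaxation is solved again after long edges and heavy balls are removed. The idea of compressing the permutation by means of a coarse embedding comes from [15], which also uses a minimum cut to repair damaged regions. The improvement step is that of Gallo, Grigoriadis and Tarjan [10] and Lang and Rao [11], which Andersen and Lang strengthened. Our prediction lemma plays a role similar to the counting of important separators [16], but it applies to fractional lengths and arbitrary weights. We also use region growing [13], hyperplane sketches [6], ghost samples [20], and Maurey's martingale for permutations [17].

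### 1.2 Preliminaries

Graphs are undirected, with positive integer edge weights $w$, and may have parallel edges. We write $w(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$. The border $\partial(S)$ is the weight of the edges leaving $S$. Logarithms are binary unless written $\ln$.

A *shuffled graph* is specified by a graph $H$ on a set $V$ of $n$ vertices, a set $L\subseteq V$, and a graph $G_0$ on a separate set $L_0$ with $|L_0|=|L|$. A uniformly random bijection $i\mapsto u_i$ from $L$ to $L_0$ is drawn. The graph $G$ is the union of $H$ and $G_0$, with each $i$ identified with $u_i$. Let $\omega_i$ be the weighted degree of $i\in L$ in $H$, and put
$$c=\sum_{i\in L}\omega_i,\qquad \omega_{\max}=\max_{i\in L}\omega_i .$$
We have $\partial(L)\le c$. Equality holds when $H$ has no edges inside $L$, which is the case described in the abstract.

Our metrics may assign distance zero to distinct points. A metric has *negative type* if it is a squared Euclidean distance. Linear optimization over such metrics is a semidefinite program, and as usual we suppress its numerical error. We use two known results.

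**Separated sets [3, 12].** For every $a>0$ there is $b>0$ with the following property. Given $m$ points in a negative type metric with diameter at most $1$ and average distance at least $a$, one can find in expected polynomial time two sets of at least $bm$ points each, at distance at least $b/\sqrt{\log m}$.

**Flow-based improvement [10, 11].** Given a set $B$ and positive vertex weights $\pi$, a nonempty $X\subseteq B$ minimizing $\partial(X)/\pi(X)$ can be found in polynomial time.

## 2 The partitioning algorithm

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there are a constant $C$ and a randomized algorithm with expected polynomial running time. Given a shuffled graph $G$ and the number $|L|$, the algorithm returns a set $S$ with the following properties.*

1. *$\big||S|-|L|\big|\le\epsilon n$.*
2. *$\mathbb E\,\partial(S)\le Cc$. Moreover, if $c>0$, then for every $t\ge1$,*
$$\Pr[\partial(S)>Ctc]\le\exp\left(-\sqrt{tc/\omega_{\max}}\right).$$

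### 2.1 Overview of the proof of the main theorem

The algorithm works with a budget $k$ and an integer level $h$. We set
$$\Lambda=h^{0.1},\qquad \delta=2^{-5h},\qquad \alpha=\frac{k}{4n}.$$
Consider a subgraph $(U,E')$ of $G$ with a metric $d$ on $U$. We write $\partial'$ for borders in the subgraph and $B(z,r)$ for closed balls. The *volume* of $X\subseteq U$ is
$$\operatorname{vol}(X)=\sum_{x\in X}\ \sum_{xy\in E'}w(xy)\,d(x,y).$$

**Definition 2.1.** *A subgraph $(U,E')$ with a negative type metric $d$ is $(k,h)$-clean if the following hold.*

* *(C1) The edges of $G$ that touch $U$ and are not in $E'$ have total weight at most $k$, and $\operatorname{vol}(U)\le k$.*
* *(C2) Every edge of $E'$ has length at most $1/\Lambda$.*
* *(C3) Every ball of radius $3$ has at most $\delta n$ vertices and volume at most $\delta k$.*
* *(C4) Every subset $X$ of a ball of radius $3$ satisfies $\partial'(X)\ge\Lambda\operatorname{vol}(X)+\alpha|X|$.*

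**Definition 2.2.** *The graph $G$ is $(k,h)$-typical if every $(k,h)$-clean subgraph contains a set $S$ with*
$$\partial'(S)\le kh^{-0.8}\qquad\text{and}\qquad|S\,\triangle\,(L\cap U)|\le9n\left(c/k+h^{-0.8}\right).$$

The definition covers every clean subgraph, however it depends on the bijection. The main work, done in Section 3, is the following lemma.

**Lemma 2.1.** *Let $h$ be larger than an absolute constant, let $k\ge c>0$, and let $|L|\ge2^{-h}n$. Then $G$ is $(k,h)$-typical with probability at least $1-\exp(-h\sqrt{k/\omega_{\max}})$.*

The next lemma is proved in Section 2.2.

**Lemma 2.2.** *For every $\beta\in(0,1)$ there is $\zeta>0$ such that, for every sufficiently large fixed power of two $h_0$, an algorithm `Split`$(U_0,k)$ runs in expected polynomial time and has these properties.*

1. *It either fails, or divides $U_0$ into two sets of at least $\zeta n$ vertices each, joined by edges of total weight at most $k$.*
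2. *It does not fail if $k\ge h_0c$, $\partial(U_0)\le k/4$, both $U_0\cap L$ and $U_0\setminus L$ have at least $\beta n$ vertices, and $G$ is $(k,h)$-typical for every power of two $h\ge h_0$.*

*Proof of Theorem 2.1.* We list candidate sets, and return the one with the smallest border among those that satisfy assertion 1. The list includes an arbitrary set of size $|L|$. It also includes a union of connected components of size $|L|$, if one exists; this is found by dynamic programming, and settles the case $c=0$.

Let $\beta=\epsilon^2$. For each power of two $k_0$ between $1$ and the total edge weight, start from the partition $\{V\}$. In round $r=0,1,\dots$, run `Split` on every part with budget $k_r=8^rk_0$. If some call succeeds, divide one such part and continue. Otherwise stop.

There are at most $1/\zeta$ rounds. Before round $r$, the partition cuts weight at most $k_r/7$. Call a final part *large* if it has more than $\epsilon n$ vertices. For each union of large parts, add the small parts one at a time, and list every set obtained, including the union itself. There are at most $2^{1/\epsilon}$ unions, and every set listed in this way has border at most $8^{1/\zeta}k_0$.

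Now let $k_0$ be the least power of two that is at least $h_0tc$. If it exceeds the total edge weight, any set is good enough. Otherwise we claim that, except with probability $\exp(-\sqrt{tc/\omega_{\max}})$, every final part has fewer than $\beta n$ vertices on one side of the cut $(L,V\setminus L)$. This is immediate if $|L|<\beta n$. If $|L|\ge\beta n$, it follows from Lemma 2.2 by summing the failure probability of Lemma 2.1 over all powers of two $h\ge h_0$ and $k\ge k_0$.

Let $A$ be the union of the large parts with fewer than $\beta n$ vertices outside $L$. Since there are at most $1/\epsilon$ large parts, $|A|\le|L|+\epsilon n$. For the same reason, $A$ and the small parts together have at least $|L|-\epsilon n$ vertices. Some listed set therefore satisfies assertion 1 and has border at most $2\cdot8^{1/\zeta}h_0tc$. This proves the tail bound. Integrating it, with $\omega_{\max}\le c$, bounds the expectation. ∎

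### 2.2 The `Split` algorithm

The algorithm maintains a subgraph $(U,E')$. Removing a set of vertices also deletes its edges.

> **`Split`$(U_0,k)$**
>
> **Initialization.** Let $(U,E')$ be the subgraph induced on $U_0$. Whenever a removal below makes $|U_0\setminus U|\ge\zeta n$, halt and return $(U,U_0\setminus U)$.
>
> **Main loop.** For $h=h_0,2h_0,4h_0,\dots$:
>
> 1. Minimize $\sum_{xy\in E'}w(xy)d_0(x,y)$ over negative type metrics $d_0\le1$ on $U$ with $\sum_{(x,y)\in U^2}d_0(x,y)\ge\beta^2n^2/2$. Fail if there is no solution of value at most $2kh^{-0.8}$. Put $d=h^{0.6}d_0$.
> 2. Let $Z$ be the set of centers of balls that violate (C3). If all but $\zeta n$ vertices of $U$ are within distance $1$ of $Z$, round $d_0$ as described below and halt.
> 3. Among the sets $\{x:d(x,Z)\le r\}$ with $0\le r<1$, remove one with the smallest border.
> 4. Delete the edges longer than $1/\Lambda$.
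> 5. Apply flow-based improvement to each ball of radius $3$, with $\pi(x)=\Lambda\operatorname{vol}(\{x\})+\alpha$. Remove any set found with $\partial'(X)<\pi(X)$, and repeat until there is none.

*Proof of Lemma 2.2.* Let $b$ be the constant for separated sets when $a=\beta^2/4$, and let $\zeta=\min(\beta^2/100,\,b\beta/2)$. Once $\delta n<1$ we have $Z=U$, so the loop ends while $1/\delta$ is still polynomial in $n$.

After step 1 we have $\operatorname{vol}(U)\le4kh^{-0.2}$. Step 3 cuts weight at most $\operatorname{vol}(U)$, by averaging over $r$. Step 4 cuts at most $\Lambda\operatorname{vol}(U)$. Step 5 cuts at most $\Lambda\operatorname{vol}(U)$, plus $\alpha$ for each vertex removed. The total over all levels is at most
$$\alpha n+\sum_h12kh^{-0.1}\le k/2 .$$

Suppose the algorithm returns $(U,U_0\setminus U)$. If this happens in step 3, then $|U|>\zeta n$ by the test in step 2. If it happens in step 5 with $|U|<\zeta n$, then all but $2\zeta n$ of the vertices present in step 1 lie in one ball of radius $3$. In that case $\sum d_0\le(4\zeta+6h^{-0.6})n^2$, which contradicts the constraint in step 1.

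We next describe the rounding in step 2. Choose a maximal subset of $Z$ with pairwise $d$-distances above $6$. Its balls of radius $3$ are disjoint, so it has at most $2/\delta$ points. Assign each vertex within distance $1$ of $Z$ to one of these points within distance $7$. If $s$ vertices are assigned to a point, make $\lfloor s/(\zeta\delta n)\rfloor$ copies of it.

There are $m\le1/(\zeta\delta)$ copies, and they account for all but $3\zeta n$ vertices of $U$. Hence
$$(\zeta\delta n)^2\sum_{\text{ordered pairs of copies}}d_0\ \ge\ \left(\beta^2/2-6\zeta-14h^{-0.6}\right)n^2\ \ge\ \beta^2n^2/4 .$$
It follows that the copies have average distance at least $\beta^2/4$, and that $m\zeta\delta n\ge\beta n/2$. Separated sets of copies then give two sets of at least $\zeta n$ vertices at $d_0$-distance
$$b/\sqrt{\log m}-14h^{-0.6}=\Omega(h^{-1/2}).$$
Sweeping by distance from the first set separates them with border $O(kh^{-0.3})\le k/2$ in $E'$. This proves assertion 1.

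For assertion 2, the cut metric of $L\cap U_0$ passes step 1 at level $h_0$. At the end of level $h$, the subgraph is $(k,h)$-clean. Condition (C1) follows from the cost bound and $\partial(U_0)\le k/4$, and steps 3 to 5 enforce the other conditions. Typicality gives a cut with border at most $kh^{-0.8}\le2k(2h)^{-0.8}$. Each of its sides has at least $(\beta-\zeta-18h_0^{-0.8})n\ge\beta n/2$ vertices. Its cut metric therefore passes step 1 at level $2h$. ∎

## 3 Clean subgraphs have cheap cuts

This section proves Lemma 2.1. All constants hidden by $O(\cdot)$ are absolute, and $h$ is sufficiently large. Put
$$N=2^h,\qquad \eta=10^{-6},\qquad \omega_*=\min(\omega_{\max},\,k/N).$$
Let $\mathcal E$ be the event that $G$ is not typical, and let $p$ be its probability. We have $k/\omega_*\ge\sqrt{Nk/\omega_{\max}}\ge h^3\sqrt{k/\omega_{\max}}$. It therefore suffices to derive a contradiction from
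$$\ln(1/p)\le\frac{k}{h^2\omega_*}.\tag{1}$$
For each bijection in $\mathcal E$, fix a clean subgraph that has no set $S$ as in Definition 2.2. **From now on, $u$ is drawn conditionally on $\mathcal E$.**

### 3.1 The linked graph

The *linked graph* $\hat G$ is the disjoint union of $H$ and $G_0$, together with an edge $\{i,u_i\}$ of weight $\omega_i$ for each $i\in L$ with $\omega_i>0$. We call this edge *link $i$*.

A vertex of $\hat G$ is *live* if it corresponds to a vertex of $U$. Let $K_0$ consist of the live vertices, the links between them, and the edges corresponding to $E'$. Write $\partial_0$ for borders in $K_0$. Extend $d$ by placing $i$ and $u_i$ at the same point. Balls contain live vertices only, and volumes are always measured in $K_0$.

For a set $X$ of live vertices, let $X^\circ\subseteq U$ consist of $X\cap(V\setminus L)$ and those $i$ with $u_i\in X$. Moving $i$ to the side of $u_i$ saves $\omega_i$ and costs at most $\omega_i$. Thus $\partial'(X^\circ)\le\partial_0(X)$. By (C2), also $\operatorname{vol}(X)\le\operatorname{vol}_{E'}(X^\circ)+\partial_0(X)/\Lambda$, where $\operatorname{vol}_{E'}$ is volume in the clean subgraph. So (C4) gives, for every $X$ in a ball of radius $3$,
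$$\alpha|X^\circ|\le\partial_0(X),\qquad\Lambda\operatorname{vol}(X)\le2\,\partial_0(X).\tag{2}$$

Define a metric $\rho$ on all of $\hat G$. It equals $\min(1,d)$ on live pairs, $1$ when exactly one vertex is live, and $0$ when neither is. By (C1),
$$\sum_{xy\in E(\hat G)}w(xy)\,\rho(x,y)\le2k.\tag{3}$$

A link is *light* if its weight is at most $\omega_*$. For $j\ge0$, *class $j$* consists of the links with weight in $(\lambda_j/2,\lambda_j]$, where $\lambda_j=2^{-j}\omega_*$. Let $n_j$ be their number. For $x\in L_0$, define
$$\kappa(x)=\min_{x\in W\subseteq L_0}\left(\partial_{G_0}(W)+\frac{k|W|}{|L|}\right),$$
and fix a minimizer $W_x$. The classes and the sets $W_x$ do not depend on $u$.

**Definition 3.1.** *Let $J$ be a set of light links, and let $w_J$ denote weights in $\hat G-J$. The thickness of a live vertex $x$ is*
$$\operatorname{th}_J(x)=\min_{x\in P\subseteq B(x,\eta)}\Big(w_J\big(P,\,B(x,\eta)\setminus P\big)+\operatorname{vol}(P)/h\Big).$$
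*For a live link $i$, put $t_J(i)=\min\big(\omega_i,\operatorname{th}_J(i),\operatorname{th}_J(u_i)\big)$.*

We will take $K_0$ apart, *paying* for some of its edges. Let $K$ denote the graph that remains. To *prune* $K$, repeatedly remove a set $Y$ that lies in a ball of radius $2$ and satisfies
$$\partial_K(Y)<\frac{\Lambda}{16}\operatorname{vol}(Y)+\frac1h\sum_{i\in Y\cap L}\omega_i,\tag{4}$$
paying for its border in $K$, until there is no such set. Let $K_1$ be the result of pruning $K_0$.

The next lemma says that, with few exceptions, the links of each class are spread out in the metric. It is proved in Section 3.3.

**Lemma 3.1.** *Every link of $K_1$ is light. Using additional randomness, one can designate some links of $K_1$ as weak and some as good, so that the following hold.*

1. *Each weak link satisfies $\kappa(u_i)\le\omega_i/N$. Consider the edges of $K_1$ that, for some weak link $i$, leave $W_{u_i}$ and differ from link $i$. Their expected total weight is $O(k/h)$.*
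2. *Within distance $1$ of a good link of class $j$ there are at most $n_j/N$ good links of that class, counting the link itself.*
3. *The links of $K_1$ that are neither weak nor good have expected total weight $O(k/h)$.*

The following lemma says that good links are rarely thick at both ends. It is proved in Section 3.5.

**Lemma 3.2.** *For every fixed set $J$ of light links,*
$$\mathbb E\sum_{\text{good }i\in J}t_J(i)=O\left(\frac{k\log h}{h}\right).$$

### 3.2 Taking the graph apart

Thickness ignores the edges that leave the ball. Region growing lets us account for them.

**Lemma 3.3.** *Let $K$ be a subgraph of $K_0$ in which every $Y\subseteq B(z,r_0+\eta/2)$ satisfies $\partial_K(Y)\ge\Lambda\operatorname{vol}(Y)/16$. Let $P$ be a set of vertices of $K$. Let $t$ be the weight of the edges of $K$ that leave $P$ from a vertex $x$ with $r_0<d(z,x)\le r_0+\eta/2$. Let $\varphi(r)$ be the weight of the edges of $K$ inside $P$ that leave $B(z,r)$. Then*
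$$\varphi(r)\le t+\operatorname{vol}(P)/h\quad\text{for some } r\in(r_0,\,r_0+\eta/2).$$

*Proof.* Put $r_1=r_0+\eta/4$ and $\lambda=\Lambda/16$. For $\eta/8\le y\le\eta/4$, let
$$Y=\{x\in P:r_1-y<d(z,x)\le r_1+y\},\qquad F(y)=\int_{r_1-y}^{r_1+y}\varphi(r)\,dr.$$
Edges are shorter than $2y$, so each edge that contributes to $F(y)$ has an end in $Y$. Thus $F(y)\le\operatorname{vol}(Y)$. For almost every $y$,
$$\lambda F(y)\le\partial_K(Y)\le\varphi(r_1-y)+\varphi(r_1+y)+t=F'(y)+t.$$
Hence $(F(y)-t/\lambda)e^{-\lambda y}$ is nondecreasing, and $F(\eta/8)\le t/\lambda+e^{-\lambda\eta/8}\operatorname{vol}(P)$. Some $r$ has $\varphi(r)\le4F(\eta/8)/\eta$, which gives the bound for large $h$. ∎

*Proof of Lemma 2.1.* Start from $K=K_1$. Give the light links independent uniform times in $[0,1]$, and process them in increasing order. If link $i$ is still in $K$ at its time, apply the first rule below that fits, and then prune.

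* If $i$ is weak, remove what remains of $W_{u_i}$. Pay for its border in $K$, except for link $i$.
* If $i$ is not good, delete link $i$ and pay for it.
* If $i$ is good, let $J$ be the set of links with times up to and including that of $i$. If $t_J(i)=\omega_i$, delete the link and pay for it. Otherwise take an end $x$ and a set $P$ that attain $t_J(i)$. Apply Lemma 3.3 to what remains of $P$, with $z=x$ and $r_0=0$. Remove what remains of $P\cap B(x,r)$, and pay for its border in $K$, except for link $i$.

In the last rule, $K$ without link $i$ is a subgraph of $\hat G-J$. Edges that touch $B(x,\eta/2)$ lie inside $B(x,\eta)$, and both ends of link $i$ are at distance $0$ from $x$. The rule therefore pays at most $2t_J(i)$.

*The cost of the rules.* By Lemma 3.1, the first two rules pay $O(k/h)$ in expectation. The third pays $O(k/h)$ in expectation for links with times below $1/h$. Let $J_s$ contain each light link independently with probability $s$. Given that link $i$ has time $s$, its set $J$ is distributed as $J_s$ conditioned on containing $i$. By Lemma 3.2, the remaining expected payment is at most
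$$\int_{1/h}^1\frac2s\ \mathbb E\sum_{\text{good }i\in J_s}t_{J_s}(i)\ ds=O\left(\frac{k\log^2h}{h}\right).$$

*The cost of pruning.* Let $D$ be the set of all paid edges. When a set is removed, at most one unpaid edge joins it to a remaining vertex $y$. If there is one, define the parent of the set to be the later removed set containing $y$, or $y$ itself if it survives to the end. This gives a forest whose nodes are the removed sets and the surviving vertices. Every pruned set is a root. Every unpaid edge lies inside a removed set, joins a set to its parent, or joins two survivors.

For a pruned set $Y\subseteq B(z,2)$, let $\tilde Y$ be the union of its tree. The sets $\tilde Y$ are disjoint, and their borders in $K_0$ lie in $D$. By (2), we may apply Lemma 3.3 in $K_0$ with $P=\tilde Y$ and $r_0=2$. It gives a set $X=\tilde Y\cap B(z,r)\supseteq Y$ with
$$\frac\Lambda2\operatorname{vol}(Y)\le\partial_0(X)\le2\,\partial_0(\tilde Y)+\operatorname{vol}(\tilde Y)/h .$$
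By (4), all pruning together pays at most
$$\frac14\sum_Y\partial_0(\tilde Y)+\frac{2k}h\le\frac{w(D)}2+\frac{2k}h .$$
It follows that $\mathbb E\,w(D)=O(k\log^2h/h)$. Fix an outcome with $w(D)\le kh^{-0.8}$.

*The cut.* Let $\hat S$ be the union of the trees rooted at survivors in $L_0$, and let $S=\hat S^\circ$. No unpaid link joins two survivors, so $\partial'(S)\le\partial_0(\hat S)\le w(D)$.

The set $S$ differs from $L\cap U$ only on sets $X^\circ$ with $X$ removed. The sets removed at weak links contribute at most $\sum_i|L|\omega_i/(kN)\le n/N$ vertices. Every other removed set lies in a ball of radius $2$, and its border in $K_0$ consists of paid edges and links. By (2), these sets contribute at most $2(w(D)+c)/\alpha$ vertices. The total is at most $9n(c/k+h^{-0.8})$. This contradicts the choice of the clean subgraph. ∎

### 3.3 Good links

*Proof of Lemma 3.1.* Suppose the links of $K_1$ within distance $1$ of $z$ have total weight $y$. Since $K_1$ is pruned, $B(z,r)$ has border at least $y/h$ in $K_1$ for every $r\in[1,2]$. Integrating and using (C3) gives $y\le h\delta k$. In particular, all links of $K_1$ are light.

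Call a class *large* if its total weight is at least $k/N$, and *small* otherwise. Declare good all links of $K_1$ in large classes. They satisfy assertion 2, because $2h\delta k/\lambda_j\le2h\delta Nn_j\le n_j/N$. There may be arbitrarily many small classes, so they need a separate argument.

*Removing the conditioning.* Let $v_i=\omega_i$ for light links and $v_i=0$ otherwise. Measure the distance between two bijections by the sum of $v_i$ over the coordinates where they differ. Let $f$ be $1$-Lipschitz for this distance. Reveal a uniform bijection in order of decreasing $v_i$. A transposition shows that the martingale increment of $f$ at coordinate $i$ has range at most $2v_i$.

By Hoeffding's lemma and Jensen's inequality, conditioning on $\mathcal E$ raises the mean of $f$ by at most $(2\ln(1/p)\sum v_i^2)^{1/2}$. This is at most $2k/h$, by (1) and $\sum v_i^2\le\omega_*k$. Kantorovich duality now couples $u$ with a uniform bijection $\tilde u$ so that the light links with $u_i\ne\tilde u_i$ have expected weight at most $2k/h$. Call these links *moved*.

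*Weak links.* An unmoved link of $K_1$ is weak if $\kappa(u_i)\le\omega_i/N$. Given $\tilde u_i=x$, any other $\tilde u_{i'}$ lies in $W_x$ with probability at most $|W_x|/|L|$. So under $\tilde u$, the edges other than link $i$ that leave $W_x$ have expected weight at most $\kappa(x)$. Sum over the cases with $\kappa(x)\le\omega_i/N$, and add the moved links once. This proves assertion 1.

*Small classes.* We will discard several sets of links, each of expected weight $O(hk/N)$. The links of $K_1$ in small classes that are not moved, weak or discarded will be good.

Call a link in a small class $j$ *eligible* if $n_j\ge2N$ and $\omega_i\ge N^3k/|L|$. Discard the others. Those that fail the first condition weigh at most $\sum_j\min(k/N,2N\lambda_j)$. Those that fail the second weigh at most $\sum_j\min(k/N,|L|\lambda_j)$, summed over $\lambda_j<2N^3k/|L|$. Both sums are $O(hk/N)$.

Next discard the links with $\omega_i/N<\kappa(\tilde u_i)<N^3\omega_i$. For each $x\in L_0$, the weights satisfying $\omega_i/N<\kappa(x)<N^3\omega_i$ meet $O(h)$ small classes. Averaging over $x$ bounds the expected discarded weight by $O(hk/N)$.

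For each eligible link $i$, draw $N-1$ independent uniform vertices of $L_0$, called *ghosts*. Let $C_i$ be the multiset formed by them and $\tilde u_i$. Its members inherit the weight and class of link $i$, so all members together weigh at most $Nk$. Let $\mathcal C$ be the family of these multisets.

Call $i$ *private* if the members of $C_i$ are distinct and occur in no other $C_{i'}$. There are at most $|L|/N^3$ eligible links, so each fails to be private with probability at most $1/N$. Discard those that fail. Given $\mathcal C$, the values $\tilde u_i$ of the private links are independent and uniform in their sets $C_i$.

A *candidate* is a vertex $x\in C_i$ with $i$ private and $\kappa(x)\ge N^3\omega_i$. Let $\bar\rho=\mathbb E[\rho\mid\mathcal C]$ on $L_0$. Scan the candidates in order of decreasing weight. Attach each to an earlier *hub* within $\bar\rho$-distance $2N^{-2}$, or make it a hub, attached to itself, if there is none.

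The $\bar\rho$-balls of radius $N^{-2}$ around the hubs are disjoint. Averaging over smaller radii and using (3) gives
$$\sum_{\text{hubs }z}\kappa(z)\le4kN^2+k.$$
So the hubs weigh at most $5k/N$. Pair up candidates that have the same hub and class, using only $\mathcal C$, and leave at most one of each such group unpaired. Discard link $i$ in any of the following cases.

* *$\tilde u_i$ is an unpaired candidate.* The unpaired candidates at a hub weigh at most four times as much as the hub. Their total weight is $O(k/N)$.
* *The partner of $\tilde u_i$ is not a ghost.* Given $\mathcal C$ and $\tilde u_i$, this has probability at most $1/N$.
* *The partner is at $\rho$-distance $1$.* Given $\mathcal C$, each pair is at this distance with probability at most $4N^{-2}$. The expected weight of such candidates is at most $4k/N$.
* *The partner is a crowded ghost.* A live ghost of class $j$ is *crowded* if more than $n_j/(2N)$ other ghosts of its class lie within distance $3$. Ghosts are independent of $u$, so by (C3) each lands in that ball with probability at most $\delta n/|L|\le\delta N$. By Markov's inequality, a ghost is crowded with probability at most $2\delta N^3$. The crowded ghosts have expected weight at most $2k/N$.

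This proves assertion 3. Each good link in a small class now has its own uncrowded ghost within distance $1$. The good links of class $j$ within distance $1$ of it have distinct ghosts within distance $3$ of that ghost. Their number is at most $1+n_j/(2N)\le n_j/N$, which completes assertion 2. ∎

### 3.4 The prediction lemma

The next lemma concerns an arbitrary random metric on a fixed graph.

**Lemma 3.4.** *Fix a weighted graph, vertices $x_1,\dots,x_m$, and $0<\gamma\le1/100$. Let $\rho$ be a random metric with $\mathbb E\sum_{xy}w(xy)\rho(x,y)\le2k$. Let a random set of indices, correlated with $\rho$ in any way, be called active. Then there are nonrandom lists $\mathcal L_b\subseteq\{1,\dots,b-1\}$ of size at most $\gamma^{-5}$ with the following property.*

*Let $A_b$ be the event that $b$ is active but no active $a\in\mathcal L_b$ has $\rho(x_a,x_b)\le4\eta$. Let $B_b$ be the $\rho$-ball of radius $\eta$ around $x_b$. There are pairwise disjoint random sets $X_b\subseteq B_b$ such that*
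$$\Pr[A_b\text{ and }x_b\notin X_b]\le2\sqrt\gamma\quad\text{for each }b,$$
$$\mathbb E\sum_bw(X_b,\,B_b\setminus X_b)=O\left(\frac k{\log(1/\gamma)}\right).$$

Roughly, $X_b$ will consist of the vertices that are close to $x_b$ in this outcome and are also often close to it in other outcomes.

*Proof.* Build $\mathcal L_b$ greedily, adding an index whenever doing so lowers $\Pr[A_b]$ by more than $\gamma^5$. For $a\ne b$, let $M_{ab}$ be the event that $A_a$ and $A_b$ hold and $\rho(x_a,x_b)\le4\eta$. The stopping rule for the larger index gives $\Pr[M_{ab}]\le\gamma^5$.

Write $[y]$ for $y$ clipped to $[0,1]$, and define
$$g_b(x)=\mathbf 1_{A_b}\cdot[2-\rho(x_b,x)/\eta],\qquad p_b(x)=\mathbb E\,g_b(x).$$
If $g_a(x)$ and $g_b(x)$ are both positive, then $M_{ab}$ holds. It follows that for each $x$, at most $2/\gamma$ indices have $p_b(x)>\gamma$. Otherwise there would be $\lceil2/\gamma\rceil$ events of probability above $\gamma$, with pairwise intersections of probability at most $\gamma^5$, and their union would have probability above $1$.

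We remove the rare overlaps by setting
$$\chi_b(x)=\Big[1-\sum_{a\ne b}[p_a(x)/\gamma-1]\,\mathbf 1_{M_{ab}}\Big],\qquad f_b=g_b\chi_b,\qquad q_b=\mathbb E f_b .$$
Then $\mathbb E(1-\chi_b(x))\le2\gamma^4$. Let $I_x=\{b:q_b(x)>2\gamma\}$, a nonrandom set of size at most $2/\gamma$. In every outcome, at most one $b\in I_x$ has $f_b(x)>0$. Indeed, if $a,b\in I_x$ have $g_a(x),g_b(x)>0$, then $M_{ab}$ holds and $\chi_b(x)=0$.

Fix an oriented edge $xy$, and put $\ell=\mathbb E\rho(x,y)/\eta$. Each $p_a$ changes by at most $\ell$ along the edge, and at most $4/\gamma$ indices $a$ contribute to $\chi_b(x)$ or $\chi_b(y)$. Hence
$$\sum_{b\in I_x}\mathbb E|\chi_b(x)-\chi_b(y)|\le\frac2\gamma\cdot\frac4\gamma\cdot\frac\ell\gamma\cdot\gamma^5=8\gamma^2\ell.\tag{5}$$
We also have
$$f_b(x)-f_b(y)\le\mathbf 1_{f_b(x)>0}\,\rho(x,y)/\eta+|\chi_b(x)-\chi_b(y)|.$$
At most one of these indicators with $b\in I_x$ is nonzero. Therefore
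$$\sum_{b\in I_x}\big(q_b(x)-q_b(y)\big)_+\le2\ell.\tag{6}$$

Independently of everything else, draw $\tau$ uniformly from $(0,1)$, and draw $\tau'\in[2\gamma,\sqrt\gamma]$ with $\ln\tau'$ uniform. Define
$$X_b=\{x\in B_b:\ f_b(x)>\tau,\ q_b(x)>\tau'\}.$$
These sets are disjoint, since $x\in X_b$ implies $b\in I_x$ and $f_b(x)>0$.

If $q_b(x_b)\le\sqrt\gamma$, then $\Pr[A_b]=p_b(x_b)\le\sqrt\gamma+2\gamma^4$. Otherwise, on $A_b$ we have $x_b\notin X_b$ only when $\chi_b(x_b)\le\tau$, which has probability at most $2\gamma^4$. This proves the first bound.

Now suppose $x\in X_b$ and $y\in B_b\setminus X_b$. Then $b\in I_x$ and $g_b(x)=g_b(y)=1$. One possibility is $\chi_b(y)\le\tau<\chi_b(x)$, and (5) bounds its total probability over $b$. The other is that $f_b(y)>\tau$ and $q_b(y)\le\tau'<q_b(x)$. These last two events are independent, and the first has probability $q_b(y)$. When both are possible, their joint probability is at most
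$$\frac{q_b(y)\ln\big(q_b(x)/q_b(y)\big)}{\ln(1/(2\sqrt\gamma))}\le\frac{q_b(x)-q_b(y)}{\ln(1/(2\sqrt\gamma))}.$$
By (5) and (6), the edge is counted $O(\ell/\log(1/\gamma))$ times in expectation. Summing over oriented edges with their weights proves the second bound. ∎

### 3.5 Few links are thick at both ends

If many links were thick at both ends, Lemma 3.4 would describe the positions of their ends in few bits. The two ends of a link have the same position, so this description would reveal too much about the bijection.

*Proof of Lemma 3.2.* Let $J_j$ be the part of $J$ in class $j$, and let $m_j=|J_j|$. The sets $J_j$ with $m_j<n_j/\sqrt N$ have total weight at most $2k/\sqrt N$, which is negligible. Fix $\xi\in(0,1]$. In the other classes, call a link $i\in J$ *active* if it is good and $t_J(i)\ge\xi\omega_i$. Let $a_j$ be the number of active links in class $j$. We will show that
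$$\xi\sum_j\lambda_j\,\mathbb Ea_j=O(k/h).\tag{7}$$
The lemma follows by summing (7) over the powers of two $\xi\in[1/h,1]$, since the links that are never active contribute $O(k/h)$.

*Conditioning.* Let $\mathcal T$ record the values $u_i$ for $i\notin J$ and the sets $T_j=u(J_j)$. It determines the graph $\hat G-J$. For a uniform bijection, the restrictions $u|_{J_j}$ are independent and uniform given $\mathcal T$. Conditioning on $\mathcal E$ lowers the joint entropy of any collection of them by at most $\Delta=\log(1/\Pr[\mathcal E\mid\mathcal T])$, where this probability refers to the uniform bijection. By Jensen's inequality, $\mathbb E\Delta\le\log(1/p)$. We fix $\mathcal T$, and average over it at the end.

List the vertices of $J_0\cup T_0,\ J_1\cup T_1,\dots$ in a fixed order,class by class, as $x_1,x_2,\dots$. An index is active if its vertex is an end of an active link. By (3), we may apply Lemma 3.4 to $\hat G-J$ with $\gamma=2^{-h/100}$. Let $r_j$ count the indices $b$ of class $j$ for which $A_b$ holds.

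If $A_b$ holds and $x_b\in X_b$, then
$$\xi\lambda_j/2\le\operatorname{th}_J(x_b)\le w_J(X_b,B_b\setminus X_b)+\operatorname{vol}(X_b)/h .$$
The sets $X_b$ are disjoint, and $\sum_j\lambda_jm_j\le2k$. Lemma 3.4 therefore gives
$$\xi\sum_j\lambda_j\,\mathbb Er_j=O(k/h).\tag{8}$$

*Sketches.* Since $d$ has negative type, the Gaussian kernel $e^{-d(x,y)}$ is the Gram matrix of a family of unit vectors. Use $2h$ independent random hyperplanes to give each live vertex a string $\sigma(x)\in\{0,1\}^{2h}$. The bits of two strings differ independently, each with probability $\arccos(e^{-d(x,y)})/\pi$. This has three consequences.

* The two ends of a link have the same string.
* If $d(x,y)\le4\eta$, each bit differs with probability at most $\sqrt{8\eta}/\pi<10^{-3}$.
* If $d(x,y)>1$, the strings agree with probability at most $(2/3)^{2h}\le1/N$.

Let $Z_b=\sigma(x_b)$ if $b$ is active, and let $Z_b$ be a blank symbol otherwise.

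*The sketches have low entropy.* Write $\mathsf H$ for Shannon entropy. To describe $Z_b$ given the earlier values, first say whether $b$ is inactive, whether $A_b$ holds, or neither. When $A_b$ holds, give the whole string. In the last case, name a nearby active $a\in\mathcal L_b$, chosen without reference to the hyperplanes, and give $Z_a\oplus Z_b$. The name costs at most $h/20$ bits, and the difference has entropy at most $h/20$. Thus
$$\mathsf H(Z_b\mid Z_1,\dots,Z_{b-1})\le2+\frac h{10}\Pr[b\text{ active}]+2h\Pr[A_b].\tag{9}$$

*The sketches constrain the bijection.* For an active link $i$ of class $j$, let $s_i$ be the number of active links of that class with the same string. Average over the hyperplanes. By assertion 2 of Lemma 3.1, the mean of $s_i$ is at most $(n_j+m_j)/N\le2m_j/\sqrt N$.

The restriction $u|_{J_j}$ must preserve the values $Z_b$. Given those values, it has at most $(m_j-a_j)!\prod_{\text{active }i}s_i$ possibilities. Using $m_j!/(m_j-a_j)!\ge(m_j/e)^{a_j}$ and the concavity of the logarithm, its conditional entropy is at most
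$$\log(m_j!)-(h/2-3)\,\mathbb Ea_j.\tag{10}$$

*Combining the bounds.* The restrictions of $u$ to classes $0,\dots,l$ have joint entropy at least $\sum_{j\le l}\log(m_j!)-\Delta$. Their entropy is also at most that of the sketches in these classes, plus their conditional entropy given those sketches. Each link has two ends, so (9) and (10) give, for every $l$,
$$\sum_{j\le l}\Big(\frac h4\,\mathbb Ea_j-4m_j-2h\,\mathbb Er_j\Big)\le\Delta.$$
Multiply by $\lambda_l-\lambda_{l+1}$ and sum over $l\ge0$. This yields
$$\frac h4\sum_j\lambda_j\,\mathbb Ea_j\le\omega_*\Delta+8k+2h\sum_j\lambda_j\,\mathbb Er_j.$$
Finally, multiply by $\xi$, average over $\mathcal T$, and apply (1) and (8). This proves (7). ∎

## 4 Planted bisections

### 4.1 Permutation-invariant noise

**Corollary 4.1.** *Let $G$ consist of arbitrary graphs on two halves of $V$, together with a set $E_R$ of unit-weight edges whose distribution is invariant under permutations of one half. For fixed $\epsilon>0$, the algorithm returns a set of size $(1/2\pm\epsilon)n$ with expected border $O_\epsilon(\mathbb E|E_R|)$. Conditioned on the size of $E_R$ and its maximum degree $\Delta_R\ge1$, the border is $O_\epsilon(|E_R|)$ with probability at least $1-\exp(-\sqrt{|E_R|/\Delta_R})$.*

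*Proof.* Let $L$ be the half in question, and condition on the orbit of $E_R$ under permutations of $L$. Up to the names of its vertices, $G$ is then a shuffled graph in which $H$ consists of $E_R$ and the other half. The guarantee does not depend on the names, because typicality does not. We have $c\le2|E_R|$ and $\omega_{\max}\le\Delta_R$. Apply Theorem 2.1, with $t=2|E_R|/c$ when $c>0$. ∎

This covers every instance of the PIE model. Taking $tc=2|E_R|+n\ln^2n$ instead gives failure probability at most $1/n$, so Theorem 2.1 also implies the bound of [15], with a randomized algorithm.

For the planted bisections of Andersen and Lang, the crossing edges form a matching, so $\Delta_R=1$. The two random regular halves may be replaced by any graphs. For every $c\ge1$, the algorithm finds a cut with $O(c)$ edges and at least 47.5 percent of the vertices on each side, with probability at least $1-e^{-\sqrt c}$.

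### 4.2 Quotient cuts and limitations

Let $Q(S)=\partial(S)/\min(|S|,n-|S|)$ be the quotient score. If $2\epsilon n\le|L|\le n/2$ and $H$ has no edges inside $L$, then Theorem 2.1 gives $\mathbb E\,Q(S)=O_\epsilon(Q(L))$. The guarantee of Andersen and Lang reaches such a bound from a proposed set that is correlated with $L$. When the inside of $L$ is shuffled, no proposed set is needed.

Our constants are very large, and we make no claim about practical performance. The theorem does not give an exact bisection, and it says nothing useful when $|L|\le\epsilon n$. We leave both cases open.
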